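# Optimal Hölder exponents for the sandwiched Rényi mutual information and the exact modulus of continuity at order ∞

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the continuity bounds of Bluhm, Capel, Gondolf and Möbus for the sandwiched Rényi mutual information, minimized over all product states, can be improved. Let $m\ge2$ be the smaller of the two finite local dimensions. For every order $\alpha\in(1,\infty]$, the best Hölder exponent in trace distance is $\beta=\alpha/(2\alpha-1)$, and the best constant is exactly $(m-1)^{2(1-\beta)}/(1-\beta)$. At $\alpha=\infty$, where the earlier bound does not vanish with the distance, we compute the exact modulus of continuity for all distances and dimensions. For $\alpha\in[1/2,1)$ the best exponent is $\alpha$. There we find the best constant for $\alpha=1/2$ and for $\alpha\ge2/3$, and determine it within a factor $2^\alpha$ in between. Finally, for $\alpha\in(1,\infty)$ we obtain the best exponents for three quantities defined through the marginals of the state: the conditional entropy, the singly minimized mutual information and, when $\alpha<2$, the non-minimized mutual information.

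## 1 Introduction

A continuity bound transfers the value of an entropic quantity $g$ from one state to the states near it. The strongest such bound is the modulus of continuity

$$\sup\{|g(\rho)-g(\sigma)| : \tfrac12\|\rho-\sigma\|_1\le\varepsilon\}.\tag{1}$$

It is known for the von Neumann entropy [2]. For the conditional entropy, Winter's almost tight bound [3] was recently made sharp [4].

For the optimized sandwiched Rényi conditional entropy, bounds were proved by Marwah and Dupuis [5] and by Beigi and Goodarzi [6]. Bluhm, Capel, Gondolf and Möbus [1] improved them and extended them to the divergence from a convex set of states. Since then, Cheng and Liu [7] have found the exact modulus of this conditional entropy for $\alpha\in[1/2,1)$, and Tan and Tan [8] have given bounds in terms of the fidelity.

This article concerns the sandwiched Rényi mutual information

$$\widetilde I^\uparrow_\alpha(A:B)_\rho=\inf_{\tau_A,\tau_B}\widetilde D_\alpha(\rho_{AB}\|\tau_A\otimes\tau_B).$$

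For $\alpha>1$ it gives the strong converse exponent of correlation detection [9]. At $\alpha=\infty$ it is the doubly minimized max-mutual information [10]. Product states do not form a convex set, so the general theorems of [1] do not apply. With $m=\min\{d_A,d_B\}$, a separate argument [1, Corollary 5.3] bounds the modulus for $\alpha\in(1,\infty)$ by

$$\frac1{\alpha-1}\log\Big[(1+\varepsilon^{1/\alpha})^{2(\alpha-1)}\big(1+\varepsilon^{1/\alpha}m^{2(\alpha-1)}\big)-\varepsilon^\alpha\Big].\tag{2}$$

For $\alpha\in[1/2,1)$ it gives a bound with leading term $m^{2(1-\alpha)}\varepsilon^\alpha/(1-\alpha)$. To our knowledge these are the best bounds available. As $\alpha\to\infty$, (2) tends to $\log 4m^2$ for every $\varepsilon>0$.

The divergence from a convex set is Lipschitz for $\alpha>1$ [1, Theorem 4.17]. One may therefore ask how much of the loss in (2) is forced by the lack of convexity. We show that the exponent $1/\alpha$ can be raised to $\alpha/(2\alpha-1)$ and no further, and we identify the best constant. At $\alpha=\infty$ we evaluate (1) exactly. Below order one, the bound of [1] has the right exponent, but its power of $m$ is right only for $\alpha\ge2/3$.

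Several of our examples have known ingredients. Lapidoth and Pfister [11] computed the classical $\widetilde I^\uparrow_\alpha(X:X)$ as the Rényi entropy of order $\alpha/(2\alpha-1)$. For $\alpha>1$, their formula already rules out any larger exponent. The values on pure states and the role of the order $2/3$ appear in Burri's work [12]. The isotropic pair in Section 5.3 is the one used for conditional entropies in [3, 4, 7]. We rederive the values that we need.

We also treat quantities in which the reference state is built from marginals. For the conditional entropy of this kind, [1, Corollary 6.3] gives a bound $c\sqrt\varepsilon$, where $c$ diverges as the smallest eigenvalue of the states tends to zero. Vershynina [13] treats pairs of states with the same marginal. For Sibson's classical mutual information, bounds involving minimal probabilities are given in [14]. Our bounds hold for all pairs of states.

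Section 2 states the results and Section 3 fixes notation. Section 4 proves the upper bounds for $\widetilde I^\uparrow_\alpha$, and Section 5 matches them with examples. Section 6 treats the non-variational quantities, and Section 7 lists what remains open.

## 2 Main results

Fix finite dimensions $d_A,d_B\ge2$, and let $\varepsilon\in(0,1]$. Put

$$m=\min\{d_A,d_B\},\qquad k=m-1,\qquad \beta=\frac{\alpha}{2\alpha-1},$$

with $\beta=1/2$ for $\alpha=\infty$. Let $\omega_\alpha(\varepsilon)$ denote the modulus (1) of $\widetilde I^\uparrow_\alpha(A:B)$. The *best exponent* is the largest $\theta$ for which $\sup_\varepsilon\omega_\alpha(\varepsilon)/\varepsilon^\theta$ is finite. The *best constant* is the value of this supremum.

**Theorem A (Hölder bounds).** *The best exponents and constants are as follows.*

| $\alpha$ | Best exponent | Best constant | Bound of [1] as $\varepsilon\to0$ |
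|---|---|---|---|
| $1/2$ | $1/2$ | $2\sqrt{m-1}$ | $2m\,\varepsilon^{1/2}$ |
| $(1/2,2/3)$ | $\alpha$ | between $\frac{(m/2)^\alpha}{1-\alpha}$ and $\frac{m^\alpha}{1-\alpha}$ | $\frac{m^{2(1-\alpha)}}{1-\alpha}\varepsilon^\alpha$ |
| $[2/3,1)$ | $\alpha$ | $\frac{(m^2-1)^{1-\alpha}}{1-\alpha}$ | $\frac{m^{2(1-\alpha)}}{1-\alpha}\varepsilon^\alpha$ |
| $(1,\infty)$ | $\beta$ | $\frac{(m-1)^{2(1-\beta)}}{1-\beta}$ | $\big(2+\frac{m^{2(\alpha-1)}}{\alpha-1}\big)\varepsilon^{1/\alpha}$ |
| $\infty$ | $1/2$ | $2(m-1)$ | $\log4m^2$ |

*Moreover, for $\alpha\in(1,\infty]$ and all $\varepsilon\in(0,1]$,*

$$\frac{\log\big((1-\varepsilon)^\beta+\varepsilon^\beta k^{2(1-\beta)}\big)}{1-\beta}\ \le\ \omega_\alpha(\varepsilon)\ \le\ \frac{\log\big((1+\varepsilon)^\beta+\varepsilon^\beta k^{2(1-\beta)}\big)}{1-\beta}.\tag{3}$$

The two sides of (3) differ by at most $\frac{\alpha}{\alpha-1}\log\frac{1+\varepsilon}{1-\varepsilon}$ in every dimension. For fixed $\alpha$ and $\varepsilon$, their difference tends to zero as $m\to\infty$. Corollary 5.3 gives a further upper bound that never exceeds (2) and stays finite as $\alpha\to1$.

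For the max-mutual information, define

$$\varepsilon_0=\frac{\sqrt{8k^2+1}-1}{\sqrt{8k^2+1}+3},\qquad \varepsilon_1=\sqrt{k/m}.$$

**Theorem B (Exact modulus).**

$$\omega_\infty(\varepsilon)=\begin{cases}2\log\big(\sqrt{1+\varepsilon}+k\sqrt\varepsilon\big),&0<\varepsilon\le\varepsilon_0,\\[2pt] 3\log\big((1-\varepsilon^2)^{1/3}+(k\varepsilon)^{2/3}\big),&\varepsilon_0<\varepsilon<\varepsilon_1,\\[2pt] 2\log m,&\varepsilon_1\le\varepsilon\le1.\end{cases}$$

*For every $\varepsilon$, the supremum is attained by a pair in which one state is a pure product state.*

If one system is a qubit, the thresholds are $1/3$ and $1/\sqrt2$.

The last result concerns the quantities

$$\widetilde H_\alpha(A|B)_\rho=-\widetilde D_\alpha(\rho\|\mathbb 1_A\otimes\rho_B),\qquad \widetilde I^\uparrow_\alpha(\rho\|\rho_A)=\inf_{\tau_B}\widetilde D_\alpha(\rho\|\rho_A\otimes\tau_B),$$

$$\widetilde I_\alpha(A:B)_\rho=\widetilde D_\alpha(\rho\|\rho_A\otimes\rho_B).$$

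**Theorem C (Non-variational quantities).** *The moduli of these quantities obey the bounds below. In each row the exponent of $\varepsilon$ is the best one, already for two qubits.*

| Quantity | $\alpha$ | Bound |
|---|---|---|
| $\widetilde H_\alpha(A\vert B)_\rho$ | $(1,\infty)$ | $\frac{\alpha}{\alpha-1}\log\big(1+2d_A^{2(\alpha-1)/\alpha}\,\varepsilon^{1/\alpha}\big)$ |
| $\widetilde I^\uparrow_\alpha(\rho\Vert\rho_A)$ | $(1,\infty)$ | $\frac1{1-\beta}\log\big(1+2d_A^{2(1-\beta)}\,\varepsilon^{1/(2\alpha-1)}\big)$ |
| $\widetilde I_\alpha(A:B)_\rho$ | $(1,2)$ | $\frac{\alpha}{\alpha-1}\log\big(1+2m^2\,\varepsilon^{(2-\alpha)/\alpha}\big)$ |

In particular, the constant in the bound $c\sqrt\varepsilon$ of [1, Corollary 6.3] can be made independent of the smallest eigenvalue for $\alpha\in(1,2]$. For $\alpha>2$ it cannot.

## 3 Preliminaries

### 3.1 Notation and basic concepts

Logarithms are natural, $\|\cdot\|_p$ is the Schatten (quasi-)norm, and negative powers are taken on the support. Identity tensor factors are often omitted. We use that $ZZ^*$ and $Z^*Z$ have the same nonzero eigenvalues. We also use that $X\mapsto X^{-s}$ is operator decreasing on positive definite operators for $s\in(0,1]$.

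If $\frac12\|\rho-\sigma\|_1\le\varepsilon$, there are states $\mu,\nu$ with

$$\Omega:=\rho+\varepsilon\mu=\sigma+\varepsilon\nu.\tag{4}$$

To obtain them, take the negative and positive parts of $\rho-\sigma$ and add the same multiple of a state to both, so that each has trace $\varepsilon$.

### 3.2 Divergences and entropic quantities

For $\alpha\in[1/2,1)\cup(1,\infty)$, let

$$\widetilde Q_\alpha(X\|Y)=\operatorname{tr}\big[(Y^{\frac{1-\alpha}{2\alpha}}XY^{\frac{1-\alpha}{2\alpha}})^\alpha\big],\qquad \widetilde D_\alpha=\frac{\log\widetilde Q_\alpha}{\alpha-1},$$

and let $\widetilde D_\infty(X\|Y)=\log\|Y^{-1/2}XY^{-1/2}\|_\infty$. For $\alpha>1$ the divergence is $+\infty$ unless $\ker Y\subseteq\ker X$.

For a state in the first argument, $\widetilde D_\alpha$ is nondecreasing in $\alpha$ and obeys data processing. It is nonnegative on pairs of states [15, Chapter 4]. For $\alpha\in(1,\infty)$, $\widetilde Q_\alpha$ is superadditive in its first argument [1, Lemma 4.2].

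All infima over states may be restricted to positive definite states, by mixing in a small multiple of the identity. Data processing has two consequences for $\widetilde I^\uparrow_\alpha$. First, it is invariant under local isometries, so examples may be built with $d_A=d_B=m$. Second, if $\rho$ is invariant under a pinching on $A$ and a pinching on $B$, then $\tau_A$ and $\tau_B$ may be taken block diagonal.

For $\alpha\in(1,\infty]$ put $s=1-1/\alpha$, so that

$$\beta=\frac1{1+s},\qquad 1-\beta=s\beta.$$

For $X\ge0$ on $AB$, define

$$\|X\|_*=\inf_{\xi_B}\|\xi_B^{-s/2}X\xi_B^{-s/2}\|_\alpha,$$

where $\xi_B$ ranges over positive definite states. This functional is subadditive on positive operators [1, Corollary 4.15]; see also [6]. For $\alpha=\infty$, subadditivity is immediate from $\|X\|_*=\inf\{\operatorname{tr}Y: X\le\mathbb 1_A\otimes Y\}$.

Finally, for $c_1,c_2\ge0$,

$$\inf_{0<p<1}\big(p^{-s}c_1+(1-p)^{-s}c_2\big)=(c_1^\beta+c_2^\beta)^{1/\beta}.\tag{5}$$

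## 4 Technical tools and main theorems

When dealing with $\widetilde I_\alpha^\uparrow(A:B)$, we assume by symmetry that $d_A=m$. It suffices to bound the value at $\rho$ minus the value at $\sigma$.

### 4.1 Weighted norm approach

Let $\alpha\in(1,\infty]$. We keep the minimization over $B$ inside $\|\cdot\|_*$, where a triangle inequality is available, and regard the state on $A$ as a weight. For $X\ge0$ on $AB$ and $G\ge0$ on $A$, set

$$M(X,G)=\|G^{1/2}XG^{1/2}\|_*=\inf_{\xi_B}\|X^{1/2}(G\otimes\xi_B^{-s})X^{1/2}\|_\alpha,$$

$$N(X)=\inf_{\eta_A>0}(\operatorname{tr}\eta)^s\,M(X,\eta^{-s}).$$

For a state $\rho$ we have $\widetilde I^\uparrow_\alpha(A:B)_\rho=\frac1s\log N(\rho)$ and $N(\rho)\ge1$.

**Lemma 4.1 (Properties of $M$).** *The following hold for arbitrary $d_A,d_B$.*

1. *$M$ is monotone and positively homogeneous in each argument, and subadditive in the first.*
2. *For a state $\nu$ and $\eta_A>0$, we have $\nu\le\operatorname{tr}[\eta^{-1}]\,\eta\otimes\nu_B$ and $M(\nu,\eta^{-s})\le(\operatorname{tr}\eta^{-1})^s$. In particular, $\|X\|_*\le d_A^s\operatorname{tr}X$ for $X\ge0$.*
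3. *$M(X,G_1+G_2)^\beta\le M(X,G_1)^\beta+M(X,G_2)^\beta$.*

*Proof.* Part 1 follows from the two expressions for $M$ and the subadditivity of $\|\cdot\|_*$.

For part 2, first let $\nu=|\psi\rangle\langle\psi|$. The Schmidt decomposition gives

$$\langle\psi|\eta^{-1}\otimes\nu_B^{-1}|\psi\rangle=\operatorname{tr}[\eta^{-1}\Pi]\le\operatorname{tr}\eta^{-1},$$

where $\Pi$ projects onto the support of $\nu_A$. This proves the operator inequality for pure states, and it extends to mixtures by linearity. Hence $\widetilde D_\alpha(\nu\|\eta\otimes\nu_B)\le\widetilde D_\infty(\nu\|\eta\otimes\nu_B)\le\log\operatorname{tr}\eta^{-1}$, which gives the bound on $M$.

For part 3, let $\xi_1,\xi_2$ be positive definite states and $\xi=p\xi_1+(1-p)\xi_2$. Then

$$(G_1+G_2)\otimes\xi^{-s}\le p^{-s}G_1\otimes\xi_1^{-s}+(1-p)^{-s}G_2\otimes\xi_2^{-s}.$$

Apply the triangle inequality for $\|\cdot\|_\alpha$, optimize over $\xi_1,\xi_2$, and use (5). ∎

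Taking $\eta=\mathbb 1/m$ in part 2 shows that $\widetilde I^\uparrow_\infty\le2\log m$. By monotonicity in $\alpha$, this bound holds at every order.

**Theorem 4.2 (Flattening the weight).** *For $x\in(0,1]$, let*

$$U_x=(1+kx)^s\big(1+\varepsilon(1+k/x)^s\big).$$

*Then $\omega_\alpha(\varepsilon)\le\frac1s\log U_x$ for $\alpha\in(1,\infty]$. If $\alpha$ is finite, we also have $\omega_\alpha(\varepsilon)\le\frac1{\alpha-1}\log(U_x^\alpha-\varepsilon^\alpha)$.*

*Proof.* Let $\tau>0$ be a state on $A$, and put $\eta=x\mathbb 1+(1-x)\tau$. Then $\eta\ge\tau$ and $\operatorname{tr}\eta=1+kx$. The trace of $\eta^{-1}$ is convex in the eigenvalues of $\tau$, so it is at most its value $1+k/x$ at a pure state. By (4) and Lemma 4.1,

$$N(\Omega)\le(1+kx)^s\big(M(\sigma,\tau^{-s})+\varepsilon(1+k/x)^s\big).$$

Take the infimum over $\tau$ and put $t=\varepsilon/N(\sigma)\le\varepsilon$. This gives

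$$N(\Omega)/N(\sigma)\le c_1+c_2t,\qquad c_1=(1+kx)^s,\quad c_2=c_1(1+k/x)^s.$$

Since $N(\rho)\le N(\Omega)$, the first claim follows.

For finite $\alpha$, superadditivity of $\widetilde Q_\alpha$ and $N(\mu)\ge1$ give $N(\rho)^\alpha+\varepsilon^\alpha\le N(\Omega)^\alpha$. Therefore

$$\big(N(\rho)/N(\sigma)\big)^\alpha\le(c_1+c_2t)^\alpha-t^\alpha.$$

The right side increases with $t$ because $c_2\ge1$. ∎

### 4.2 Splitting approach

Now let $\alpha=\infty$, so that $s=1$. Theorem 4.2 will turn out to be exact up to $\varepsilon_0$. Beyond that point we split the square root of the weight into two parts. One part is controlled by the closeness of $\rho$ to $\sigma$, and the other by $\operatorname{tr}\rho=1$.

For $\varepsilon\in(0,1]$,

$$\varepsilon\le\varepsilon_0\iff\varepsilon(1+\varepsilon)\le k^2(1-\varepsilon)^2.\tag{6}$$

Indeed, $\varepsilon(1+\varepsilon)$ increases, $k^2(1-\varepsilon)^2$ decreases, and they agree at $\varepsilon_0$. Since $k(1-\varepsilon_1)=\varepsilon_1^2/(1+\varepsilon_1)$, it follows that $\varepsilon_0<\varepsilon_1$.

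**Lemma 4.3.** *Let $(t_i)_{i=1}^m$ be a probability vector with positive entries, and let*

$$z_i=\tfrac1{\sqrt2}\big(1+\sqrt2-t_i^{-1/2}\big)_+.$$

*Then $\sum_iz_i^2\le1$.*

*Proof.* Let $L=1+\sqrt2$ and $g(t)=(L-t^{-1/2})_+^2$. This function is nondecreasing, with $g(1/2)=1$ and $g(1)=2$. We must show that $\sum_ig(t_i)\le2$.

With $v=t^{-1/2}$ we have $g(t)/t=(Lv-v^2)_+^2$, which is nonincreasing for $v\ge L/2$. Since $\sqrt2>L/2$, the ratio $g(t)/t$ is nondecreasing on $(0,1/2]$. If all $t_i\le1/2$, then $g(t_i)\le2t_i$ and we are done.

Otherwise one entry $t$ exceeds $1/2$, and the others contribute at most $g(1-t)$. For $t\ge1-L^{-2}$ this contribution vanishes. For $t\in[1/2,1-L^{-2}]$, put $p=(t(1-t))^{-1/2}$, which increases with $t$. Then

$$g(t)+g(1-t)=2L^2-2L\sqrt{p^2+2p}+p^2.$$

This is convex in $p$, and it is at most $2$ at both ends of the interval. ∎

**Theorem 4.4 (Splitting the weight).** *For $\varepsilon_0<\varepsilon<\varepsilon_1$,*

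$$\omega_\infty(\varepsilon)\le3\log S,\qquad S=(1-\varepsilon^2)^{1/3}+(k\varepsilon)^{2/3}.$$

*Proof.* *Step 1: parameters.* Put $a=\sqrt{1-\varepsilon^2}$ and $b=\varepsilon/\sqrt k$. Then $b<a$, because $\varepsilon<\varepsilon_1$. Also $S=a^{2/3}+kb^{2/3}$, and

$$a^2+kb^2=1,\qquad \frac{a^2}{1+\varepsilon}+\frac{kb^2}{\varepsilon}=1.\tag{7}$$

Define

$$\gamma=\varepsilon(1+\varepsilon)(b^{-4/3}-a^{-4/3}),\qquad \delta=(1+\varepsilon)a^{-4/3}-\varepsilon b^{-4/3}.$$

Clearly $\gamma>0$. The inequality $\delta>0$ reads $(1+\varepsilon)^3b^4>\varepsilon^3a^4$. This simplifies to $\varepsilon(1+\varepsilon)>k^2(1-\varepsilon)^2$, which holds by (6).

Let $y$ and $u$ be the positive affine functions on $[0,1]$ with

$$y(0)=\frac{\gamma b}{\varepsilon},\qquad y(1)=\frac{\gamma a}{1+\varepsilon},\qquad u(0)=\delta b,\qquad u(1)=\delta a,$$

and let $w=y+u$. The choice of $\gamma$ and $\delta$ gives $w(0)=b^{-1/3}$ and $w(1)=a^{-1/3}$. By (7),

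$$S=a\,w(1)+kb\,w(0)=\gamma+\delta.$$

The ratio $y(0)/y(1)=\sqrt{(1+\varepsilon)/(k(1-\varepsilon))}$ increases with $\varepsilon$. At $\varepsilon_1$ this expression equals $1+1/\varepsilon_1\le1+\sqrt2$. Hence

$$y(z)\le y(1)\big(1+\sqrt2(1-z)\big)\qquad\text{for }z\in[0,1].\tag{8}$$

*Step 2: the operator estimate.* Let $\tau>0$ be a state on $A$ with eigenvalues $t_i$, and put $\lambda=M(\sigma,\tau^{-1})\ge1$. Take $z_i\in[0,1]$ from Lemma 4.3. In an eigenbasis of $\tau$, define

$$Y=\operatorname{diag}(y(z_i)),\qquad V=\operatorname{diag}(u(z_i)),\qquad W=Y+V.$$

By (8) and the definition of $z_i$, we have $y(z_i)\le y(1)t_i^{-1/2}$. Thus $Y^2\le y(1)^2\tau^{-1}$. Lemma 4.1 and $\rho\le\sigma+\varepsilon\nu$ now give

$$\|Y\rho Y\|_*\le\lambda y(1)^2+\varepsilon\operatorname{tr}Y^2,\qquad \|V\rho V\|_*\le\operatorname{tr}V^2.$$

Since $\gamma+\delta=S$, expanding $(\delta Y-\gamma V)\rho(\delta Y-\gamma V)\ge0$ yields

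$$W\rho W\le\frac S\gamma\,Y\rho Y+\frac S\delta\,V\rho V.$$

Use $\eta=W^{-2}$ in the definition of $N(\rho)$. As $\lambda\ge1$, we obtain

$$N(\rho)\le\lambda S F_1F_2,\qquad F_1=\operatorname{tr}W^{-2},\quad F_2=\frac{y(1)^2+\varepsilon\operatorname{tr}Y^2}{\gamma}+\frac{\operatorname{tr}V^2}{\delta}.\tag{9}$$

*Step 3: the scalar estimate.* We have $F_1+F_2=y(1)^2/\gamma+\sum_if(z_i)$, where

$$f=w^{-2}+\frac\varepsilon\gamma y^2+\frac1\delta u^2.$$

The values at zero give $f'(0)=-2bw'+2by'+2bu'=0$. Moreover, $w(z)=w(0)(1-qz)$ with $q\in(0,1)$. So the Taylor series of $f$ at zero converges on $[0,1]$, and its coefficients of order at least two are nonnegative. It follows that

$$0\le f(z)-f(0)\le z^2\big(f(1)-f(0)\big).$$

Lemma 4.3 then gives $\sum_if(z_i)\le f(1)+kf(0)$. By (7),

$$F_1+F_2\le(a^{2/3}+kb^{2/3})+\gamma\Big(\frac{a^2}{1+\varepsilon}+\frac{kb^2}{\varepsilon}\Big)+\delta(a^2+kb^2)=2S.$$

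Hence $F_1F_2\le S^2$, and (9) gives $N(\rho)\le\lambda S^3$. The infimum of $\lambda$ over $\tau$ is $N(\sigma)$. ∎

### 4.3 Almost additive approach below order one

Let $\alpha\in[1/2,1)$, and write

$$Q(X)=\max_{\tau_A,\tau_B}\widetilde Q_\alpha(X\|\tau_A\otimes\tau_B),\qquad \kappa=\min\{m^2,m^{\alpha/(1-\alpha)}\}.$$

Thus $\widetilde I^\uparrow_\alpha=\frac1{\alpha-1}\log Q$ on states. The following lemma refines the subadditivity used in [1, 5], which is the case $c=0$.

**Lemma 4.5.** *For $X,E\ge0$ and $c\in[0,1]$,*

$$\operatorname{tr}(X+E)^\alpha\le(1-c^\alpha)\operatorname{tr}X^\alpha+\operatorname{tr}(cX+E)^\alpha.$$

*Proof.* By continuity we may assume $X>0$. For $t>0$,

$$\frac{d}{dt}\operatorname{tr}(tX+E)^\alpha=\alpha\operatorname{tr}[X(tX+E)^{\alpha-1}]\le\alpha t^{\alpha-1}\operatorname{tr}X^\alpha.$$

Integrate from $c$ to $1$. ∎

**Theorem 4.6.** *For $\alpha\in[1/2,1)$,*

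$$\omega_\alpha(\varepsilon)\le\frac1{1-\alpha}\log\big(1+(\kappa-1)^{1-\alpha}\varepsilon^\alpha\big).$$

*Proof.* We first show that $Q(\sigma)\ge\kappa^{\alpha-1}$ for every state. The bound $\widetilde I^\uparrow_\alpha\le2\log m$ gives $Q(\sigma)\ge m^{-2(1-\alpha)}$. Next, choose a unit vector $|i\rangle$ with $p=\langle i|\sigma_A|i\rangle\ge1/m$. The states $\tau_A=|i\rangle\langle i|$ and $\tau_B=\langle i|\sigma|i\rangle/p$ give $Q(\sigma)\ge p^\alpha\ge m^{-\alpha}$.

Now take a product state that is optimal for $\rho$. We use $\rho\le\sigma+\varepsilon\nu$, Lemma 4.5, and $Q\le1$ on states. These give

$$Q(\rho)\le(1-c^\alpha)Q(\sigma)+Q(c\sigma+\varepsilon\nu)\le(1-c^\alpha)Q(\sigma)+(c+\varepsilon)^\alpha.$$

Choose $c=\varepsilon/(\kappa-1)$, which is at most $1$ because $\kappa\ge2$. Then $c+\varepsilon=\kappa c$, and $Q(\rho)/Q(\sigma)\le1+(\kappa-1)c^\alpha$. ∎

## 5 Continuity bounds and matching examples

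In all examples, $A$ and $B$ have the basis $|0\rangle,\dots,|k\rangle$.

### 5.1 Continuity bounds for orders above one

**Proposition 5.1.** *Let $\alpha\in(1,\infty]$ and $|\Phi'\rangle=k^{-1/2}\sum_{i=1}^k|ii\rangle$. The state*

$$\rho=(1-\varepsilon)|00\rangle\langle00|+\varepsilon|\Phi'\rangle\langle\Phi'|$$

*has trace distance $\varepsilon$ from $|00\rangle\langle00|$ and satisfies $N(\rho)^\beta\ge(1-\varepsilon)^\beta+\varepsilon^\beta k^{2(1-\beta)}$.*

*Proof.* The distance is clear. By pinching, it suffices to consider positive definite states $\tau_A=p_0\oplus p_1\tau_A'$ and $\tau_B=q_0\oplus q_1\tau_B'$, where $\tau'_A,\tau'_B$ are states on the span of $|1\rangle,\dots,|k\rangle$. Jensen's inequality gives

$$\langle\Phi'|(\tau_A'\otimes\tau_B')^{-s}|\Phi'\rangle\ge\exp\Big(-\frac sk\big(\operatorname{tr}\log\tau_A'+\operatorname{tr}\log\tau_B'\big)\Big)\ge k^{2s}.$$

So $\rho^{1/2}(\tau_A\otimes\tau_B)^{-s}\rho^{1/2}$ has eigenvalues $\lambda_0=(1-\varepsilon)(p_0q_0)^{-s}$ and $\lambda_1\ge\varepsilon k^{2s}(p_1q_1)^{-s}$. Since $\beta/\alpha+2s\beta=1$, Hölder's inequality gives

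$$(1-\varepsilon)^\beta+\varepsilon^\beta k^{2s\beta}\le\sum_{j=0,1}\lambda_j^\beta\,p_j^{s\beta}q_j^{s\beta}\le\|(\lambda_0,\lambda_1)\|_\alpha^\beta.\qquad∎$$

**Corollary 5.2.** *For $\alpha\in(1,\infty]$, the inequalities (3) hold, and*

$$\sup_\varepsilon\frac{\omega_\alpha(\varepsilon)}{\varepsilon^\beta}=\lim_{\varepsilon\to0}\frac{\omega_\alpha(\varepsilon)}{\varepsilon^\beta}=\frac{k^{2(1-\beta)}}{1-\beta}.$$

*Proof.* The lower bound in (3) is Proposition 5.1. For the upper bounds we apply Theorem 4.2 with $x=v/k$, for two choices of $v$. Both are admissible because $2s\beta\le1$.

First take $v=(\varepsilon k^{2s}/(1+\varepsilon))^\beta$. From $(1+k/x)^s\le1+(k/x)^s$ we get

$$U_x\le(1+v)^s\big(1+\varepsilon+\varepsilon k^{2s}v^{-s}\big)=(1+\varepsilon)(1+v)^{1/\beta}.$$

This is the upper bound in (3). The limit follows from (3), since $\beta<1$.

Next take $v=(\varepsilon k^{2s})^\beta$. Then $\varepsilon(1+k/x)^s=v(1+v/k^2)^s$, so

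$$U_x\le G(s):=(1+v)^s+v(1+v)^{2s}.$$

For fixed $v$, the function $G$ is log-convex. Its endpoint values satisfy

$$G(0)=1+v\le e^v,\qquad G(1)=1+2v+2v^2+v^3\le e^{2v}.$$

Thus $G(s)\le e^{(1+s)v}$, and $\omega_\alpha(\varepsilon)\le v/(1-\beta)$ for every $\varepsilon$. ∎

The best constant diverges as $\alpha\to1$. Near that order the following form is more useful.

**Corollary 5.3 (Comparison and limits).** *For $\alpha\in(1,\infty)$,*

$$\omega_\alpha(\varepsilon)\le\frac1{\alpha-1}\log\Big[\big(1+\varepsilon^\beta m^{2(1-\beta)}\big)^{2\alpha-1}-\varepsilon^\alpha\Big].$$

*The right side never exceeds (2). As $\alpha\to\infty$ it tends to $2\log(1+m\sqrt\varepsilon)$. As $\alpha\to1$ it tends to Shirokov's bound [16], namely $2\varepsilon\log m+2(1+\varepsilon)h\big(\frac{\varepsilon}{1+\varepsilon}\big)$, where $h$ is the binary entropy.*

*Proof.* Let $v=(\varepsilon m^{2s})^\beta$, and choose $x$ with $mx/(1-x)=v$. Then

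$$1+kx=(1-x)(1+v),\qquad (1+kx)(1+k/x)\le m^2(1+v)/v.$$

Hence $U_x\le(1+v)^{1+s}$, and the second part of Theorem 4.2 gives the bound.

By Hölder's inequality,

$$(1+\varepsilon^{1/\alpha})^{2\alpha-2}\big(1+\varepsilon^{1/\alpha}m^{2\alpha-2}\big)\ge\big(1+\varepsilon^{1/\alpha}m^{2(1-\beta)}\big)^{2\alpha-1}.$$

Together with $\beta>1/\alpha$, this proves the comparison with (2). The limit at $\infty$ is immediate. The limit at $1$ follows from l'Hôpital's rule, using $d\beta/d\alpha=-1$ at $\alpha=1$. ∎

### 5.2 The exact modulus for the max-mutual information

**Proposition 5.4.** *Let $\alpha=\infty$ and $\sigma=|00\rangle\langle00|$. Suppose that $a,b\ge0$ satisfy*

$$a^2+kb^2\le1,\qquad\frac{a^2}{1+\varepsilon}+\frac{kb^2}{\varepsilon}\le1.\tag{10}$$

*Then there is a state $\rho$ with $\frac12\|\rho-\sigma\|_1\le\varepsilon$ and $N(\rho)\ge(a^{2/3}+kb^{2/3})^3$.*

*Proof.* Let $|\phi\rangle=a|00\rangle+b\sum_{i=1}^k|ii\rangle$ and $\Delta=|\phi\rangle\langle\phi|-\sigma$. Write $\Delta_\pm$ for the positive and negative parts of $\Delta$. The second condition in (10) says that $\langle\phi|(\sigma+\varepsilon\mathbb 1)^{-1}|\phi\rangle\le1$, that is, $\Delta\le\varepsilon\mathbb 1$. Since $\Delta$ has at most one positive eigenvalue, $\operatorname{tr}\Delta_+\le\varepsilon$.

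Consider $|\phi\rangle\langle\phi|+t\Delta_-$. Its trace is at most $1$ at $t=0$. At $t=1$ it equals $\sigma+\Delta_+$, whose trace is at least $1$. So for some $t\in[0,1]$ it is a state $\rho$. From $\rho-\sigma=\Delta_+-(1-t)\Delta_-$ we get $\frac12\|\rho-\sigma\|_1=\operatorname{tr}\Delta_+\le\varepsilon$.

Let $K=\operatorname{diag}(a,b,\dots,b)$, and let $\tau_A,\tau_B$ be positive definite states. Hölder's inequality for Schatten quasi-norms, with $\frac32=\frac12+\frac12+\frac12$, gives

$$\langle\phi|\tau_A^{-1}\otimes\tau_B^{-1}|\phi\rangle=\|\tau_A^{-1/2}K(\tau_B^{T})^{-1/2}\|_2^2\ge\|K\|_{2/3}^2.$$

Therefore $N(\rho)\ge N(|\phi\rangle\langle\phi|)\ge\|K\|_{2/3}^2=(a^{2/3}+kb^{2/3})^3$. ∎

*Proof of Theorem B.* The three upper bounds are (3) with $\beta=1/2$, Theorem 4.4, and $0\le\widetilde I^\uparrow_\infty\le2\log m$. We match them with Proposition 5.4, in which $N(\sigma)=1$.

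For $\varepsilon\le\varepsilon_0$, put

$$T=\sqrt{1+\varepsilon}+k\sqrt\varepsilon,\qquad a^2=\frac{(1+\varepsilon)^{3/2}}T,\qquad b^2=\frac{\varepsilon^{3/2}}T.$$

The second condition in (10) holds with equality. The first is equivalent to $\varepsilon\sqrt{1+\varepsilon}\le k\sqrt\varepsilon(1-\varepsilon)$, which holds by (6). The resulting lower bound is $N(\rho)\ge T^2$.

For $\varepsilon_0<\varepsilon\le\varepsilon_1$, take $a=\sqrt{1-\varepsilon^2}$ and $b=\varepsilon/\sqrt k$. By (7) both conditions hold, and $N(\rho)\ge S^3$. At $\varepsilon_1$ we have $a=b=m^{-1/2}$ and $S^3=m^2$. This last pair remains admissible for all larger $\varepsilon$. ∎

### 5.3 Continuity bounds for orders below one

**Proposition 5.5.** *We have*

$$\omega_\alpha(\varepsilon)\ge\frac1{1-\alpha}\log\big((1-\varepsilon)^\alpha+C\varepsilon^\alpha\big)$$

*in each of the following cases:*

1. *$\alpha\in[2/3,1)$ and $C=(m^2-1)^{1-\alpha}$;*
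2. *$\alpha\in[1/2,2/3]$ and $C=(m/j)^\alpha(j-1)^{1-\alpha}$, for any integer $2\le j\le m$.*

*Proof.* Let $\Phi_n$ be the maximally entangled state of Schmidt rank $n$, and let $r=(1-\alpha)/\alpha$. By the Cauchy–Schwarz inequality,

$$Q(\Phi_n)=\max_{\tau_A,\tau_B}\Big(\frac1n\operatorname{tr}[\tau_A^r(\tau_B^T)^r]\Big)^\alpha\le\Big(\frac{\max\{1,n^{1-2r}\}}{n}\Big)^\alpha=\max\{n^{-\alpha},n^{-2(1-\alpha)}\}.\tag{11}$$

*Case 1.* Take $\sigma=\Phi_m$ and $\rho=(1-\varepsilon)\Phi_m+\varepsilon(\mathbb 1-\Phi_m)/(m^2-1)$. By (11), $Q(\sigma)\le m^{-2(1-\alpha)}$. The maximally mixed product state gives

$$Q(\rho)\ge m^{-2(1-\alpha)}\big((1-\varepsilon)^\alpha+C\varepsilon^\alpha\big).$$

*Case 2.* Partition $\{0,\dots,k\}$ into $j$ nonempty blocks of sizes $n_1,\dots,n_j$. Let

$$\sigma=\bigoplus_{l=1}^j\frac{n_l}m\,\Phi_{n_l}$$

be the corresponding pinching of $\Phi_m$. By (11), each summand has $Q\le m^{-\alpha}$. We may take $\tau_A,\tau_B$ block diagonal, with block weights $p_l,q_l$. Hölder's inequality then gives

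$$Q(\sigma)\le m^{-\alpha}\max_{p,q}\sum_l(p_lq_l)^{1-\alpha}\le m^{-\alpha}j^{2\alpha-1}.$$

Choose one index $i_l$ in each block, and set

$$\rho=(1-\varepsilon)\sigma+\frac{\varepsilon}{j(j-1)}\sum_{l\ne l'}|i_li_{l'}\rangle\langle i_li_{l'}|.$$

With $\tau_A=\tau_B=\frac1j\sum_l|i_l\rangle\langle i_l|$ we obtain

$$Q(\rho)\ge j^{-2(1-\alpha)}\Big[j\Big(\frac{1-\varepsilon}m\Big)^\alpha+\big(j(j-1)\big)^{1-\alpha}\varepsilon^\alpha\Big].$$

In both cases $\frac12\|\rho-\sigma\|_1=\varepsilon$ and $Q(\rho)/Q(\sigma)\ge(1-\varepsilon)^\alpha+C\varepsilon^\alpha$. ∎

*Proof of Theorem A.* The statements for $\alpha>1$ are Corollary 5.2. For $\alpha<1$, apply $\log(1+t)\le t$ in Theorem 4.6 and let $\varepsilon\to0$ in Proposition 5.5. This shows that the best exponent is $\alpha$, and that the best constant lies between $C/(1-\alpha)$ and $(\kappa-1)^{1-\alpha}/(1-\alpha)$.

For $\alpha\ge2/3$ we have $\kappa=m^2$, and the two values coincide. For $\alpha=1/2$ we have $\kappa=m$, and they coincide for $j=m$. In between, take $j=2$ and use $(\kappa-1)^{1-\alpha}\le m^\alpha$. ∎

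## 6 Non-variational quantities

In this section $\alpha\in(1,\infty)$, and $d_A$ need not be the smaller dimension.

### 6.1 Continuity bounds

The weight now changes with the state, and it is singular near small eigenvalues. The next lemma controls this change. It is analogous to the inequality $\|T^{1/\alpha}-R^{1/\alpha}\|_\alpha\le\|T-R\|_1^{1/\alpha}$ of Birman, Koplienko and Solomyak; see Ando [17].

**Lemma 6.1.** *Let $0\le R\le T$ with $T>0$. Let $P$ project onto the support of $R$, and put $D=R^{-s}-PT^{-s}P$. Then $0\le D\le R^{-s}$ and*

$$\|R^{1/2}DR^{1/2}\|_\alpha\le(\operatorname{tr}[T-R])^{1/\alpha}.$$

*Proof.* For $t>0$, let $G_t=R^{1/2}[(R+t)^{-1}-(T+t)^{-1}]R^{1/2}$. Then $0\le G_t\le\mathbb 1$, and the integral representation of $x^{-s}$ gives

$$Z:=R^{1/2}DR^{1/2}=\frac{\sin\pi s}{\pi}\int_0^\infty t^{-s}G_t\,dt.$$

Since $D=PDP$, this shows $D\ge0$. The bound $D\le R^{-s}$ is clear. By Klein's inequality,

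$$\int_0^\infty\operatorname{tr}G_t\,dt=\operatorname{tr}[R\log T-R\log R]\le\operatorname{tr}[T-R].$$

A function $g:(0,\infty)\to[0,1]$ with integral $J$ satisfies

$$\int_0^\infty t^{-s}g(t)\,dt\le\int_0^Jt^{-s}\,dt=\alpha J^{1/\alpha}.$$

Also $\alpha\sin(\pi s)/\pi=\alpha\sin(\pi/\alpha)/\pi\le1$. So every unit vector $v$ satisfies $\langle v|Z|v\rangle^\alpha\le\int_0^\infty\langle v|G_t|v\rangle\,dt$. Sum this over an eigenbasis of $Z$. ∎

*Proof of the bounds in Theorem C.* For $X\ge0$ on $AB$, define

$$N_1(X)=\|X^{1/2}X_B^{-s}X^{1/2}\|_\alpha,\qquad N_2(X)=M(X,X_A^{-s}),$$

$$N_3(X)=\|X^{1/2}(X_A^{-s}\otimes X_B^{-s})X^{1/2}\|_\alpha.$$

On states, $\frac1s\log N_j$ equals $-\widetilde H_\alpha(A|B)_\rho$, $\widetilde I^\uparrow_\alpha(\rho\|\rho_A)$ and $\widetilde I_\alpha(A:B)_\rho$, respectively. Nonnegativity of the divergence gives $N_1\ge d_A^{-s}$ and $N_2,N_3\ge1$ on states.

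Take $\Omega$ from (4), and restrict both systems to the supports of its marginals. Apply the triangle inequality to $\Omega=\sigma+\varepsilon\nu$ with the weights fixed at the marginals of $\Omega$. Then use $D\ge0$ from Lemma 6.1 to pass to the marginals of each summand. This gives

$$N_j(\Omega)\le N_j(\sigma)+N_j(\varepsilon\nu),\qquad j=1,2,3.\tag{12}$$

Let $D_A$ and $D_B$ be the operators of Lemma 6.1 for the pairs $\rho_A\le\Omega_A$ and $\rho_B\le\Omega_B$. In both cases the trace of the difference is $\varepsilon$.

*First row.* The operator inequality in Lemma 4.1(2), with $\eta=\mathbb 1$, gives $N_1(\zeta)\le d_A^s(\operatorname{tr}\zeta)^{1/\alpha}$ for all $\zeta\ge0$. Taking $\zeta=X_B^{(\alpha-1)/2}XX_B^{(\alpha-1)/2}$ yields $\|X\|_\alpha\le d_A^s\|X_B\|_\alpha$ for $X\ge0$. Since $\rho\le\Omega$, Lemma 6.1 now gives

$$N_1(\rho)\le N_1(\Omega)+\|D_B^{1/2}\rho D_B^{1/2}\|_\alpha\le N_1(\Omega)+d_A^s\varepsilon^{1/\alpha}.$$

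By (12), $N_1(\rho)\le N_1(\sigma)+2d_A^s\varepsilon^{1/\alpha}$. Divide by $N_1(\sigma)\ge d_A^{-s}$.

*Second row.* Lemma 4.1(3) and (12) give

$$N_2(\rho)^\beta\le N_2(\Omega)^\beta+M(\rho,D_A)^\beta\le N_2(\sigma)^\beta+N_2(\varepsilon\nu)^\beta+M(\rho,D_A)^\beta.$$

Use Lemma 4.1(2), Lemma 6.1, and $\|\cdot\|_1\le d_A^s\|\cdot\|_\alpha$ on $A$. They yield

$$M(\rho,D_A)\le d_A^s\operatorname{tr}[\rho_AD_A]\le d_A^{2s}\varepsilon^{1/\alpha},\qquad N_2(\varepsilon\nu)\le d_A^s\operatorname{tr}(\varepsilon\nu_A)^{1/\alpha}\le d_A^{2s}\varepsilon^{1/\alpha}.$$

The claim follows because $N_2(\sigma)\ge1$ and $\beta/\alpha=1/(2\alpha-1)$.

*Third row.* By symmetry let $d_A\le m$, and put $\theta=1-2s=(2-\alpha)/\alpha>0$. Let $|i\rangle$ be the eigenvectors of $\rho_A$ with eigenvalues $p_i>0$. The operator $\rho_i=\langle i|\rho|i\rangle$ on $B$ has trace $p_i$ and satisfies $\rho_i\le\rho_B$. For $G\ge0$ on $B$,

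$$\|\rho^{1/2}(|i\rangle\langle i|\otimes G)\rho^{1/2}\|_\alpha=\|G^{1/2}\rho_iG^{1/2}\|_\alpha.\tag{13}$$

For $G=\rho_B^{-s}$ this is at most $p_i^{1-s}$, because $\rho_i^{1/2}\rho_B^{-s}\rho_i^{1/2}\le\rho_i^{1-s}$. For $G=D_B$ it is at most $\min\{p_i,\varepsilon\}^{1-s}$, by the two conclusions of Lemma 6.1. The same lemma and the pinching inequality give

$$D_A\le d_A\sum_i\frac{\min\{p_i,\varepsilon\}^{1-s}}{p_i}\,|i\rangle\langle i|.$$

As quadratic forms on the support of $\rho_A\otimes\rho_B$,

$$\rho_A^{-s}\otimes\rho_B^{-s}\le\Omega_A^{-s}\otimes\Omega_B^{-s}+D_A\otimes\rho_B^{-s}+\rho_A^{-s}\otimes D_B.$$

Combining these estimates, we get

$$N_3(\rho)\le N_3(\Omega)+(d_A+1)\sum_ip_i^{-s}\min\{p_i,\varepsilon\}^{1-s}\le N_3(\Omega)+m(m+1)\varepsilon^\theta.$$

Applying (13) to $\nu$ gives $N_3(\varepsilon\nu)\le\varepsilon^\theta\operatorname{tr}\nu_A^\theta\le m\varepsilon^\theta$. Now use (12), $N_3(\sigma)\ge1$, and $m^2+2m\le2m^2$. ∎

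### 6.2 Optimality of the exponents

One pair of two-qubit states serves for all three rows.

*Proof of optimality in Theorem C.* Let $\rho$ be the projection onto $\sqrt{1-\varepsilon}\,|00\rangle+\sqrt\varepsilon\,|11\rangle$, and let

$$\sigma=(1-\varepsilon)\rho+\frac\varepsilon2\big(|01\rangle\langle01|+|10\rangle\langle10|\big).$$

The trace distance is $\varepsilon$. Both marginals of $\rho$ equal $\operatorname{diag}(1-\varepsilon,\varepsilon)$. Both marginals of $\sigma$ equal $\operatorname{diag}(1-q,q)$, with $q=\frac32\varepsilon-\varepsilon^2$.

For a diagonal weight $G=\operatorname{diag}(g_{ij})>0$, the nonzero eigenvalues of $G^{1/2}\sigma G^{1/2}$ are

$$(1-\varepsilon)\big((1-\varepsilon)g_{00}+\varepsilon g_{11}\big),\qquad \tfrac\varepsilon2g_{01},\qquad \tfrac\varepsilon2g_{10}.$$

Let $\varepsilon\to0$. The weights used below satisfy $g_{00}\ge1$ and $g_{01},g_{10}=O(\varepsilon^{-s})$. The last two eigenvalues then change the $\alpha$-norm by a factor $1+O(\varepsilon)$. Put $c=(2/3)^s<1$. Up to factors $1+O(\varepsilon)$,

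$$N_1(\rho)=1+\varepsilon^{1/\alpha},\qquad N_1(\sigma)=1+c\,\varepsilon^{1/\alpha},$$

$$N_3(\rho)=1+\varepsilon^{1-2s},\qquad N_3(\sigma)=1+c\,\varepsilon^{1-2s}.$$

For $N_2(\rho)$, Jensen's inequality $\langle i|\xi^{-s}|i\rangle\ge\langle i|\xi|i\rangle^{-s}$ and (5) give

$$N_2(\rho)^\beta\ge(1-\varepsilon)^{\beta/\alpha}+\varepsilon^{\beta/\alpha}.$$

For $N_2(\sigma)$, take $\xi=\operatorname{diag}(1,v)/(1+v)$ with $v=c^\beta\varepsilon^{\beta/\alpha}$. This gives

$$N_2(\sigma)^\beta\le1+c^\beta\varepsilon^{\beta/\alpha}+O(\varepsilon).$$

The three exponents $1/\alpha$, $\beta/\alpha$ and $1-2s$ are smaller than one. So for small $\varepsilon$, each difference is at least a positive multiple of the stated power of $\varepsilon$. ∎

## 7 Discussion

For $\alpha>1$, minimizing over product states does destroy Lipschitz continuity, but the exponent never falls below $1/2$. The best constant grows at most linearly in $m$, whereas the leading coefficient in (2) grows like $m^{2(\alpha-1)}$. For $\alpha\in[2/3,1)$, the leading term of the bound in [1] can be improved only by replacing $m^2$ with $m^2-1$. For $\alpha\in[1/2,2/3)$, its dimension factor $m^{2(1-\alpha)}$ can be lowered to order $m^\alpha$ and no further.

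Three questions remain open. At finite orders we have not found the exact modulus, only the two-sided estimates of Sections 4 and 5. For $\alpha\in(1/2,2/3)$, the best constant is determined only within a factor $2^\alpha$. In Theorem C we have proved that the exponents are optimal, and we make no such claim for the dimension factors.
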